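# The complexity of Kantorovich medians with applications to rank aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of approximating the median of a profile of rankings, or of doubly stochastic matrices, under a Kantorovich distance of order $p>1$. We first give a randomized polynomial-time approximation scheme for this non-convex problem, valid for every cost function and every profile. For $n$ objects, it reaches the ratio $1+\varepsilon$ in time $n^{O(\varepsilon^{-\max(1,p/2)})}$ times a polynomial in the input size. We then prove that this exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis, and that exact computation is NP-hard already for the Hamming and Spearman costs. As applications, we obtain approximation schemes for median rankings under the Spearman $\rho$ distance and for $W_2$-medians of discrete measures in any dimension.

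## 1 Introduction

Summarizing several rankings by one that minimizes the total distance to them is a classical task in social choice and information retrieval, and it is often NP-hard [DKNS01]. Clémençon and Jakubowicz [CJ10] proposed to embed rankings in the set of doubly stochastic matrices, to equip this set with a transportation distance $d_{c,p}$, and to look for a median there. Their tractability result [CJ10, Proposition 3] concerns the Hamming cost, the order $p=1$, and profiles in which no two voters give the same rank to the same object. The average of the permutation matrices is then a median. For general $c$ and $p$, they suggest non-linear programming, without a guarantee of optimality.

Later work on optimal transport covers part of the remaining ground. On a fixed support, minimizing a weighted sum of $p$-th *powers* of transportation distances is a linear program, see [CD14] for instance. This settles medians for $p=1$, which are studied further in [AB21] and [CCE24]. When the support is free in Euclidean space, minimizing the sum of squared distances is NP-hard [AB22] and has an approximation scheme [WX25]. Medians of order $p>1$ involve the distances themselves, so the objective is not convex even on a fixed support. For $p=2$, they have been approached by iterative reweighting [YSG25], and by a majorization-minimization scheme whose cluster points are critical points [BTZ26]. To our knowledge, the best polynomial-time guarantee for general costs and $p>1$ was the factor 2, obtained by returning the best member of the profile.

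The present paper removes the restrictions on the cost, the order and the profile. It replaces the factor 2 by $1+\varepsilon$, and shows that the optimal exponent of the running time is of order $1/\varepsilon$ for $1<p\le2$ and of order $\varepsilon^{-p/2}$ for $p\ge2$. The algorithm is unconditional. The matching lower bound assumes the Gap Exponential Time Hypothesis (Gap-ETH).

Section 2 fixes the notation and discusses an example. Section 3 introduces an entropy that controls the variations of all Kantorovich distances at once, and Section 4 builds a random cutting procedure on it. The main theorems are stated in Section 5 and applied in Section 6. Proofs are collected in the Appendix.

## 2 Preliminary background

We begin by recalling the framework of [CJ10].

### 2.1 Definitions and notation

**Rankings and costs.** Let $n\ge2$, and let $\mathcal K_n$ be the set of $n\times n$ doubly stochastic matrices. A permutation $\sigma\in\mathfrak S_n$ is identified with the matrix $M^\sigma=(\mathbb I\{\sigma(i)=j\})_{i,j}$. We view a matrix as a measure on the set of *cells* $\{1,\dots,n\}^2$. A *cost* $c$ is a metric on the cells that may take the value $+\infty$; these are conditions (i)–(iv) of [CJ10]. The Kantorovich distance is
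$$d(A,A')=d_{c,p}(A,A')=\min_\Phi\Big(\sum_{x,y}c(x,y)^p\,\Phi(x,y)\Big)^{1/p},$$
where $\Phi\ge0$ ranges over the plans with marginals $A$ and $A'$, and $0\cdot\infty=0$.

A cost is *row-wise* if it is infinite between cells of different rows. Two examples are the *Hamming cost* and the *Spearman cost*, for which $c((i,j),(i,l))$ equals $\mathbb I\{j\ne l\}$ and $|j-l|$ respectively. With $p=2$, the second gives the Spearman $\rho$ distance $(\sum_i(\sigma(i)-\tau(i))^2)^{1/2}$.

**Medians.** Given a profile $A_1,\dots,A_N\in\mathcal K_n$, we write $\mathbb E_m$ for the average over the *voters* $m=1,\dots,N$, and set
$$F(A)=\mathbb E_m\,d(A,A_m),\qquad F^*=\min_{A\in\mathcal K_n}F(A).$$
A minimizer is a *median*. A matrix $A\in\mathcal K_n$ with $F(A)\le(1+\varepsilon)F^*$ is an *$\varepsilon$-median*.

**Conventions.** The order $p>1$ is a fixed rational number, and
$$q=\max(2,p),\qquad p'=p/(p-1).$$
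The letter $C$ denotes constants that depend only on $p$ and may change from line to line. An instance $\mathcal I$ lists the costs and the profile, all finite entries being rational. Its bit length is $|\mathcal I|$.

### 2.2 A simple example

Take $n=2$, the Hamming cost, and the profile formed by the identity $\iota$ and the transposition $\tau$. At the matrix $(1-t)M^\iota+tM^\tau$, the objective equals
$$\tfrac12\big((2t)^{1/p}+(2-2t)^{1/p}\big).$$
For $p=1$, the average $t=1/2$ is a median, in agreement with [CJ10]. For every $p>1$, it is the *worst* point of $\mathcal K_2$, although it is a critical point. Neither averaging nor stationarity is therefore enough.

### 2.3 Convexification and rounding

The concavity seen in this example holds for all row-wise costs.

**Proposition 1.** (Rounding) *Suppose that $c$ is row-wise and that the profile consists of permutations. From any rational $A\in\mathcal K_n$, one can compute in polynomial time a list of permutations, one of which satisfies $F(M^\sigma)\le F(A)$. Moreover, some permutation is a median.*

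## 3 An entropy for Kantorovich distances

We describe candidate medians by the plans that lead to them from a reference matrix $B\in\mathcal K_n$. Let $\mathcal P$ be the polytope of plans $\Phi$ whose first marginal is $B$, whose second marginal $A_\Phi$ lies in $\mathcal K_n$, and which satisfy $\sum c^p\,\Phi\le1$.

For a cell $x$ with $B(x)>0$, list the cells at finite cost from $x$ as $y_0=x,y_1,\dots,y_k$, in nondecreasing order of $\rho_i=c(x,y_i)$. Set
$$u_i=\Phi(x,y_i),\qquad U_i=u_0+\dots+u_i .$$
The dependence on $x$ is left implicit. The symbol $\sum_{x,i}$ denotes summation over these cells $x$ and over $1\le i\le k$.

**Definition 1.** (Radial entropy) *Let $\eta(t)=t\log t$, with $\eta(0)=0$. For $\Phi,\Psi\in\mathcal P$, set*
$$R(\Phi)=\sum_{x,i}\eta(\rho_i^pu_i)+\sum_{x,i}(\rho_i^p-\rho_{i-1}^p)\,B(x)\,\eta\Big(\frac{U_{i-1}}{B(x)}\Big),\tag{1}$$
$$J(\Phi,\Psi)=\frac{R(\Phi)+R(\Psi)}2-R\Big(\frac{\Phi+\Psi}2\Big).$$

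The function $R$ is convex. The next result shows that its range is only logarithmic, and that it is curved along any segment on which some Kantorovich distance changes.

**Proposition 2.** *We have $-4\log n-2\le R\le0$ on $\mathcal P$. Moreover, there is an integer $C_1\ge1$, depending only on $p$, such that for all $\Phi,\Psi\in\mathcal P$ and all $A'\in\mathcal K_n$ with $d(B,A')<\infty$,*
$$\big|d(A_\Phi,A')^p-d(A_\Psi,A')^p\big|\le C_1\,\big(1+d(B,A')\big)^{p-1}J(\Phi,\Psi)^{1/q}.\tag{2}$$

*Remark 1.* (On the two sums) The first sum in (1) is the negative entropy of the distribution of cost. It gives little weight to mass that barely moves, although that mass may have far to travel to reach $A'$. The second sum accounts for this mass. The construction is akin to the dilated entropies used for sequential games [HGPS10].

## 4 From random cuts to median matrices

We now describe a procedure that shrinks $\mathcal P$ by random cuts. Each cut raises the minimum of $R$, up to discretization, so only $O(\log n)$ cuts have to be guessed correctly at any fixed accuracy.

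### 4.1 Normalization

In this section, the finite values of $c^p$ are assumed rational, and all distances $d(B,A_m)$ finite. We call the data *normalized* if some median $A^*$ satisfies
$$d(B,A^*)\le1\qquad\text{and}\qquad d(A^*,A_m)\ge\tfrac12\quad\text{for all }m.\tag{3}$$
The general case will be reduced to this one. Set
$$b_m=1+\lceil d(B,A_m)\rceil,\qquad s_m=\lceil b_m^{p-1}\rceil,\qquad f_m(\Phi)=d(A_\Phi,A_m)^p/s_m .$$
Each $f_m$ is convex and piecewise linear on $\mathcal P$. Define $h_m(t)=(s_mt)^{1/p}$ when $s_mt\ge(b_m/7)^p$, and extend $h_m$ to the rest of $\mathbb R$ by its tangent at the endpoint.

Fix an accuracy $\gamma\in(0,1]$ with $1/\gamma$ an integer, and let
$$\theta=1/\lceil3(C_1/\gamma)^q\rceil,\qquad T=\lceil(4\log n+4)/\theta\rceil .$$
Let $\tilde R$ be a convex piecewise linear function with $|\tilde R-R|\le\theta$ on $\mathcal P$. It is constructed in the Appendix.

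### 4.2 The procedure

Start from $\mathcal P'=\mathcal P$. Perform the following round at most $T+1$ times, stopping if $\mathcal P'$ becomes empty.

1. Compute $r=\min_{\mathcal P'}\tilde R$ and a minimizer $\Phi^\circ$. Let $\mathcal Q=\{\Phi\in\mathcal P':\tilde R(\Phi)\le r+\theta\}$. Choose weights $w_m$ that are positive integer multiples of $\gamma$, with $|w_m-h_m'(f_m(\Phi^\circ))|\le2\gamma$.

2. Compute a minimizer $\hat\Phi$ of $\mathbb E_mw_mf_m$ on $\mathcal Q$, and **record** $A_{\hat\Phi}$. Let $a_m$ be $f_m(\hat\Phi)$ rounded down to a multiple of $\gamma^2$. From the dual linear program, compute affine functions $L_m$ such that $L_m\le f_m$ on $\mathcal P$ and
$$\min_{\Phi\in\mathcal Q}\mathbb E_mw_mL_m(\Phi)\ge\mathbb E_mw_m(a_m-\gamma^2).\tag{4}$$

3. With probability $1/2$, add to $\mathcal P'$ the *global cut*
$$\mathbb E_mw_mL_m(\Phi)\le\mathbb E_mw_m(a_m-2\gamma^2).\tag{5}$$
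Otherwise, draw a voter $m$ uniformly, and draw a level $j\in\{0,\dots,T\}$ with probability $2^{-j-1}$, stopping with the leftover probability. Add one of the two *cuts of level $j$*, chosen by a fair coin:
$$f_m(\Phi)\le a_m-2^{j+1}\gamma\qquad\text{or}\qquad L_m(\Phi)\ge a_m+2^{j+1}\gamma.\tag{6}$$

**Proposition 3.** *The procedure runs in time polynomial in $1/\gamma$ and in the bit length of its data. If the data are normalized, then with probability at least $16^{-T}$ it records a matrix $A$ with $F(A)\le F^*+C\gamma^2$.*

*Remark 2.* (Related techniques) Bounding the number of corrections by the range of an entropy is the principle of multiplicative weights [AHK12], used for families of convex queries in [Ull15]. Sampling a badly served input and guessing its distance to the optimum is a known device in clustering, see [ABB+23]. Here these ideas are combined with inequality (2) and with the two-sided cuts (6), which make the error quadratic in $\gamma$.

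## 5 Computational aspects

We can now state the main results.

### 5.1 Computing median matrices

**Theorem 1.** (Approximation scheme) *Fix a rational $p>1$. There is a randomized algorithm which, given any cost, any profile in $\mathcal K_n$ and $\varepsilon\in(0,1)$, returns an $\varepsilon$-median with probability at least $2/3$, in time*
$$n^{O(\varepsilon^{-\max(1,p/2)})}\cdot|\mathcal I|^{O(1)} .$$
*The implied constants depend only on $p$.*

*Remark 3.* (Other ground spaces) The proof uses only that $\mathcal K_n$ is an explicit polytope containing the profile, made of measures of equal mass at most $n$ on at most $n^2$ points. Theorem 1 thus also holds for $W_p$-medians of probability measures on any $n$-point metric space. Either $c$ or $c^p$ may be given as the rational input.

### 5.2 Lower bounds

We use the randomized Gap-ETH [Din16, MR17] in its usual bounded-occurrence form, see [Man20]. It asserts that there are constants $\delta,\alpha_0>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $M$ clauses, each variable occurring in at most $\Delta$ of them. No bounded-error randomized algorithm running in time $O(2^{\alpha_0M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

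**Theorem 2.** (Optimality of the exponent) *Fix a rational $p>1$ and assume Gap-ETH. There are $\alpha,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, no randomized algorithm finds an $\varepsilon$-median with probability at least $2/3$ in time*
$$O\big(|\mathcal I|^{\alpha\,\varepsilon^{-\max(1,p/2)}}\big).$$
*This holds even for row-wise costs and profiles of permutations.*

In Theorem 2 the cost is part of the input. Exact computation is hard already for the two standard costs.

**Theorem 3.** (Hamming and Spearman costs) *Fix a rational $p>1$. For the Hamming cost, and for the Spearman cost, computing an $n^{-5}$-median of a profile of permutations is NP-hard.*

Unless $\mathrm P=\mathrm{NP}$, the order $p=1$ is therefore the only rational order for which exact Hamming medians can be computed in polynomial time.

## 6 Applications

**Median rankings.** Theorem 1 and Proposition 1 together give the following statement.

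**Corollary 1.** *For a row-wise cost and a profile of permutations, a permutation that is an $\varepsilon$-median can be found with probability at least $2/3$ within the time bound of Theorem 1. In particular, rank aggregation under the Spearman $\rho$ distance, which is NP-hard by Theorem 3, can be approximated within $1+\varepsilon$ in time $n^{O(1/\varepsilon)}N^{O(1)}$.*

*Remark 4.* (Distances vs. their powers) The assignment method for aggregation under the footrule and Minkowski distances [DKNS01, BBGH15] minimizes $\sum_md(\sigma,\sigma_m)^p$, which is linear in $M^\sigma$. For $p>1$, this differs from the median problem of [CJ10].

**Euclidean Wasserstein medians.** Wang and Xie [WX25] showed that averages of a few input atoms form a good support for barycenters. Combining their argument with Theorem 1 gives a global guarantee, on discrete inputs, for the problem considered in [YSG25, BTZ26].

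**Corollary 2.** *Let $\mu_1,\dots,\mu_N$ be finitely supported probability measures on $\mathbb R^D$ with rational data, the dimension $D$ being part of the input $\mathcal I$. A probability measure minimizing $\sum_mW_2(\cdot,\mu_m)$ within a factor $1+\varepsilon$ can be found with probability at least $2/3$ in time $|\mathcal I|^{O(1/\varepsilon^2)}$.*

## 7 Conclusion

For every cost and every profile, Kantorovich medians of order $p>1$ can be approximated arbitrarily well in polynomial time, although computing them exactly is NP-hard. Under Gap-ETH, the best exponent is of order $\varepsilon^{-\max(1,p/2)}$. The scheme is randomized and its constants are large, so we make no claim about its practical efficiency. It remains open whether it can be derandomized, and whether the Hamming and Spearman costs allow an exponent independent of $\varepsilon$.

## Appendix - Technical Proofs

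### Proof of Proposition 1

For a row-wise cost,
$$d(A,M^\sigma)^p=\sum_{i,j}A(i,j)\,c\big((i,j),(i,\sigma(i))\big)^p,$$
which is linear in $A$. Write a Birkhoff–von Neumann decomposition $A=\sum_l\lambda_lM^{\tau_l}$ with $\lambda_l>0$ and $\sum_l\lambda_l=1$. For rational $A$, it is found in polynomial time by repeated bipartite matching. Concavity of $t\mapsto t^{1/p}$ gives $F(A)\ge\sum_l\lambda_lF(M^{\tau_l})$, and both assertions follow. ∎

### Proof of Proposition 2

All arguments of $\eta$ in (1) lie in $[0,1]$, so $R\le0$. The first sum has at most $n^4$ terms, whose arguments add up to some $s\le1$. By convexity it is at least $s\log(s/n^4)\ge-1-4\log n$. Since $\eta(t)\ge t-1$ and
$$\sum_{x,i}(\rho_i^p-\rho_{i-1}^p)(B(x)-U_{i-1})=\sum_{x,i}\rho_i^pu_i\le1,\tag{7}$$
the second sum is at least $-1$.

We turn to (2). For $0<\lambda<1$, let $\Phi_\lambda=(1-\lambda)\Phi+\lambda\Psi$ and $\omega=\min(\lambda,1-\lambda)$. From now on $u_i$ and $U_i$ refer to $\Phi_\lambda$, and dots denote derivatives in $\lambda$. These functions are affine and nonnegative on $[0,1]$, so $|\dot u_i|\le u_i/\omega$ and $|\dot U_i|\le U_i/\omega$. Reading $0/0$ as $0$, define for $i\ge1$
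$$\mu_i=\frac{u_iU_{i-1}}{U_i},\qquad t_i=\frac{\dot u_i}{u_i}-\frac{\dot U_{i-1}}{U_{i-1}} .$$
Then $\mu_i\le\min(u_i,U_{i-1})$, $|t_i|\le2/\omega$ and $\sum_{x,i}\rho_i^p\mu_i\le1$.

**Step 1: the curvature of $R$.** Put $V_i=\dot U_i^2/U_i$. We have $\rho_0=0$, and $V_k=0$ because $U_k=B(x)$ is constant. Summation by parts gives
$$\ddot R=\sum_{x,i}\Big[\rho_i^p\frac{\dot u_i^2}{u_i}+(\rho_i^p-\rho_{i-1}^p)V_{i-1}\Big]
=\sum_{x,i}\rho_i^p\Big[\frac{\dot u_i^2}{u_i}+V_{i-1}-V_i\Big]=\sum_{x,i}\rho_i^p\mu_it_i^2 .$$

Each term of $R(\Phi_\lambda)$ is a nonnegative multiple of a function $\eta((1-\lambda)a+\lambda b)$ with $a,b\ge0$. The second derivative of this function is at most $(a-b)^2/(\omega(a+b))$. On the other hand, the inequality $\eta(1+t)+\eta(1-t)\ge t^2$ on $[-1,1]$ gives
$$\frac{\eta(a)+\eta(b)}2-\eta\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)} .$$
Hence $\ddot R\le4J/\omega$, where $J=J(\Phi,\Psi)$. Using Hölder's inequality if $p\le2$, and $|t_i|\le2/\omega$ if $p\ge2$, we obtain
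$$\Big(\sum_{x,i}\rho_i^p\mu_i|t_i|^p\Big)^{1/p}\le C\,\omega^{1/q-1}J^{1/q}.\tag{8}$$

**Step 2: the derivative of the transportation cost.** The function $f(\lambda)=d(A_{\Phi_\lambda},A')^p$ is convex and piecewise linear on $[0,1]$, and $f\le(1+d(B,A'))^p$. Fix $\lambda\in(0,1)$ at which it is differentiable. Take an optimal plan $\pi$ from $A_{\Phi_\lambda}$ to $A'$ and optimal dual potentials $\varphi,\psi$. Thus $\varphi(y)+\psi(z)\le c(y,z)^p$, with equality where $\pi(y,z)>0$.

Write $\varphi_i=\varphi(y_i)$. With these potentials held fixed, the dual objective is an affine minorant of $f$ that touches it at $\lambda$. Therefore $\dot f=\sum_x\sum_{i=0}^k\dot u_i\varphi_i$.

Let $\bar\varphi_i=\sum_{j\le i}u_j\varphi_j/U_i$. For $i\ge1$, direct expansion gives
$$\dot u_i\varphi_i-\dot U_i\bar\varphi_i+\dot U_{i-1}\bar\varphi_{i-1}=\mu_it_i(\varphi_i-\bar\varphi_{i-1}),$$
both sides being zero when $u_iU_{i-1}=0$. Since $\dot U_0\bar\varphi_0=\dot u_0\varphi_0$ and $\dot U_k=0$, summing yields
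$$\dot f=\sum_{x,i}\mu_it_i(\varphi_i-\bar\varphi_{i-1}).\tag{9}$$

**Step 3: the increments of the potential.** For $y$ in the support of $A_{\Phi_\lambda}$, let $D(y)=\min\{c(y,z):\pi(y,z)>0\}$. Applying the dual constraints at a minimizing $z$, we get
$$\varphi(y')-\varphi(y)\le\big(D(y)+c(y,y')\big)^p-D(y)^p\le p\,c(y,y')\big(D(y)+c(y,y')\big)^{p-1}.$$
Set $g_i=D(y_i)^{p-1}$ if $u_i>0$, and $g_i=0$ otherwise. Let $\bar g_i=\sum_{j\le i}u_jg_j/U_i$. For $j<i$ we have $c(y_i,y_j)\le2\rho_i$. We apply the last inequality in both directions and average over $j<i$ with weights $u_j$. Whenever $\mu_i>0$, this gives
$$|\varphi_i-\bar\varphi_{i-1}|\le C\rho_i\big(\rho_i^{p-1}+g_i+\bar g_{i-1}\big).\tag{10}$$
By the definition of $D$,
$$\sum_x\sum_{i=0}^ku_ig_i^{p'}=\sum_yA_{\Phi_\lambda}(y)D(y)^p\le f(\lambda).\tag{11}$$

To control the averages $\bar g_{i-1}$, fix $x$. Let $g$ be the step function equal to $g_i$ on $(U_{i-1},U_i]$, with $U_{-1}=0$, and equal to zero beyond $U_k$. Let $G(s)=s^{-1}\int_0^sg$. Hardy's inequality [HLP52, Theorem 327] states that $\|G\|_{p'}\le p\|g\|_{p'}$ on $(0,\infty)$. The intervals $(U_{i-1},U_{i-1}+\mu_i)$ are disjoint because $\mu_i\le u_i$. On the $i$-th of them, $G\ge\bar g_{i-1}/2$ because $\mu_i\le U_{i-1}$. Hence
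$$\sum_{i=1}^k\mu_i\bar g_{i-1}^{\,p'}\le(2p)^{p'}\sum_{i=0}^ku_ig_i^{p'}.\tag{12}$$

Insert (10) into (9), apply Hölder's inequality with the weights $\mu_i$, and use (8), (11) and (12). This gives
$$|\dot f|\le C\,\omega^{1/q-1}J^{1/q}(1+f)^{1/p'}\le C\,\omega^{1/q-1}J^{1/q}\big(1+d(B,A')\big)^{p-1}.$$
Since $\omega^{1/q-1}$ is integrable over $\lambda\in(0,1)$, inequality (2) follows. ∎

### Proof of Proposition 3

**Step 1: implementation.** Let $K$ be an even integer, and interpolate $\eta$ linearly at the multiples of $1/K$. The error is at most $1/K$ on $[0,1/2]$ and at most $(1-t)/K$ on $[1/2,1]$. Consecutive slopes differ by at least $1/K$. Approximating the slopes by rationals within $1/K^2$, while keeping the value $0$ at $t=1$, thus gives a convex function $\tilde\eta$ with $|\tilde\eta(t)-\eta(t)|\le3(1-t)/K$.

Define $\tilde R$ by substituting $\tilde\eta$ for $\eta$ in (1). By (7), $|\tilde R-R|\le3(n^4+1)/K$. This is at most $\theta$ for $K=6n^4/\theta$.

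The epigraphs of $\tilde R$ and of the $f_m$ have linear descriptions of polynomial size with auxiliary variables. The minimizations in the procedure are therefore linear programs.

We next obtain (4). Let $\Gamma$ be the largest finite value of $c^p$. For $\Phi\in\mathcal P$, duality gives
$$f_m(\Phi)=\max_{\varphi,\psi}\ \big(\langle\varphi,A_\Phi\rangle+\langle\psi,A_m\rangle\big)/s_m,$$
subject to $\varphi(y)+\psi(z)\le c(y,z)^p$. We may also require $|\varphi|,|\psi|\le\Gamma$. Indeed, $A_\Phi$ and $A_m$ give equal mass to each class of cells at finite mutual cost. We can thus shift optimal potentials so that $\max\psi=0$ on each class, and then raise $\varphi$, and afterwards $\psi$, as far as the constraints allow.

Minimizing $\mathbb E_mw_mf_m$ on $\mathcal Q$ is now a bilinear game between two polytopes. Linear programming yields optimal potentials for the maximizing player, that is, affine minorants of the $f_m$ whose weighted average has minimum $\mathbb E_mw_mf_m(\hat\Phi)$ on $\mathcal Q$. Round these potentials down to multiples of $\gamma^2/(2n)$. The resulting functions $L_m$ are still minorants and have decreased by at most $\gamma^2$, so (4) holds.

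The numbers $w_m$, $a_m$ and the rounded potentials lie on fixed grids and in fixed ranges. All cuts therefore have bit length bounded by one polynomial, independent of the round. This proves the time bound.

**Step 2: a smooth form of the objective.** Assume (3), and let $\Phi^*\in\mathcal P$ be an optimal plan from $B$ to $A^*$. Since $s_m\le2b_m^{p-1}$ and $b_m\ge1$, we have $0<h_m'\le C$, and $h_m'$ is $C$-Lipschitz on $\mathbb R$. Let $H(\Phi)=\mathbb E_mh_m(f_m(\Phi))$.

A concave function lies below its tangents, so $F(A_\Phi)\le H(\Phi)$. Moreover $d(A^*,A_m)\ge\max(1/2,\,b_m-3)\ge b_m/7$, so $H(\Phi^*)=F^*$.

**Step 3: every cut makes progress.** Consider one round. Let $j\ge0$, and let $\Phi,\Psi\in\mathcal P'$ both satisfy $\tilde R\le r+2^j\theta$. Their midpoint lies in $\mathcal P'$, so $J(\Phi,\Psi)\le(2^j+2)\theta\le3\cdot2^j\theta$. Proposition 2 and the choice of $\theta$ give
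$$|f_m(\Phi)-f_m(\Psi)|\le2^j\gamma\qquad\text{for all }m.\tag{13}$$

A point $\Phi\in\mathcal P'$ satisfying either cut in (6) has $|f_m(\Phi)-f_m(\hat\Phi)|>2^j\gamma$, because $L_m\le f_m$ and $a_m\le f_m(\hat\Phi)<a_m+\gamma^2$. By (13), a cut of level $j$ therefore raises $r$ by more than $2^j\theta$. By (4), the global cut removes all of $\mathcal Q$, so it raises $r$ by more than $\theta$. We assign it level $0$.

**Step 4: some cuts preserve the optimum.** We claim that, in any round, at least one of the following holds:

- (a) $H(\hat\Phi)\le F^*+C\gamma^2$;
- (b) $\Phi^*$ satisfies the global cut (5);
- (c) for some $j\ge0$, $\Phi^*$ satisfies one of the cuts (6) of level $j$ for at least a fraction $8^{-j}$ of the voters.

Suppose that (b) and (c) fail. Let $e_m$ be the point closest to $0$ in the interval
$$[\,L_m(\Phi^*)-a_m,\ f_m(\Phi^*)-a_m\,].$$
A positive $e_m$ is the left endpoint, and a negative $e_m$ is the right endpoint. So if $|e_m|\ge2^{j+1}\gamma$, then $\Phi^*$ satisfies a cut of level $j$ for voter $m$. As (c) fails,
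$$\mathbb E_me_m^2\le4\gamma^2+\sum_{j\ge0}8^{-j}(2^{j+2}\gamma)^2=36\gamma^2 .$$
As (b) fails,
$$\mathbb E_mw_me_m\ge\mathbb E_mw_m(L_m(\Phi^*)-a_m)\ge-C\gamma^2 .$$

Applying (13) to $\Phi^\circ$ and $\hat\Phi$ with $j=0$ shows that $|w_m-h_m'(a_m)|\le C\gamma$. Since $h_m$ is increasing with a bounded Lipschitz derivative,
$$h_m(f_m(\Phi^*))\ge h_m(a_m+e_m)\ge h_m(f_m(\hat\Phi))+w_me_m-C(\gamma^2+\gamma|e_m|+e_m^2).$$
Averaging over $m$ gives (a), which proves the claim.

**Step 5: the probability of success.** While $\Phi^*\in\mathcal P'$, define $\tau=\lfloor(\tilde R(\Phi^*)-r)/\theta\rfloor$. By Proposition 2, $0\le\tau\le T$. We show by induction on $\tau$ that, if $\Phi^*\in\mathcal P'$ and at least $\tau+1$ rounds remain, then (a) occurs in one of them with probability at least $16^{-\tau}$.

There is nothing to prove if (a) holds in the current round. Otherwise, Step 4 provides cuts of some level $j$ that preserve $\Phi^*$. By Step 3, each of them lowers $\tau$ by at least $2^j$. In particular $2^j\le\tau$, so this case cannot arise when $\tau=0$, and $j\le T$. The probability of drawing such a cut is at least $1/2\ge1/16$ in case (b). In case (c), it is at least
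$$\tfrac12\cdot8^{-j}\cdot2^{-j-1}\cdot\tfrac12=2^{-4j-3}\ge16^{-2^j}.$$
By induction, the probability of success is at least $16^{-2^j}16^{-(\tau-2^j)}=16^{-\tau}$. Since $F(A_{\hat\Phi})\le H(\hat\Phi)$, the proposition follows. ∎

### Proof of Theorem 1

It suffices to reach the ratio $1+C\varepsilon$. If $c$ has no finite positive value, any member of the profile is a median. Otherwise, let $c_0$ be its smallest positive value. Replace each finite positive cost $c(x,y)$, symmetrically, by a number in $[c(x,y)+\varepsilon c_0,\ c(x,y)+2\varepsilon c_0]$ whose $p$-th power is a rational of polynomial bit length. This preserves the triangle inequality and changes all distances by a factor at most $1+2\varepsilon$.

Let $F_0=\min_mF(A_m)$. Let $A^*$ be a median, let $B$ be a member of the profile closest to it, and put $r^*=d(B,A^*)\le F^*$. Then
$$F^*\le F_0\le F(B)\le F^*+r^*\le2F^*.$$
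If $F_0\in\{0,\infty\}$ or $r^*\le\varepsilon F^*$, the best member of the profile is an $\varepsilon$-median.

In the remaining case, all distances within the profile are finite, and $\varepsilon F_0/2\le r^*\le F_0$. Consider the $O(\log(2/\varepsilon))$ numbers $\Lambda\in[\varepsilon F_0/2,\,2F_0]$ such that $\Lambda^p$ is an integer power of $2$. One of them satisfies $\Lambda/2\le r^*\le\Lambda$. After $c$ is divided by this $\Lambda$, condition (3) holds, and in particular $F^*\ge1/2$.

Take $\gamma=1/\lceil\varepsilon^{-1/2}\rceil$. For each member $B$ of the profile and each $\Lambda$, run the procedure $2\cdot16^T$ times independently. By Proposition 3, with probability at least $1-e^{-2}>2/3$, some recorded matrix has objective at most $(1+C\varepsilon)F^*$. Evaluate $F$ to relative accuracy $\varepsilon$ at all recorded matrices and all members of the profile, and return the best. Since $16^T=n^{O(\varepsilon^{-q/2})}$, the running time is as stated. ∎

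### Proof of Theorem 2

We split a formula into groups of clauses, as in [DM18, Man20], and compare local assignments through random parities. The concavity of $t^{1/p}$ will reward their agreement. Fix a large even integer $k$, and let $M$ be large in terms of $k$.

**Step 1: groups of clauses.** Call two clauses adjacent if they share a variable. There are at most $3\Delta M/2$ adjacent pairs. Assign the clauses independently and uniformly to $k$ groups. With probability $1-o(1)$ as $M\to\infty$, each group has at most $2M/k$ clauses, and any two groups are joined by at most $4\Delta M/k^2$ adjacent pairs. This follows from Chebyshev's inequality, since each count has variance $O(M)$. We assume that these bounds hold.

Let $Z_i$ be the set of assignments to the variables of group $i$ that satisfy all its clauses. Each group has at most $b=\lceil6M/k\rceil$ variables. We may assume $Z_i\neq\emptyset$, since otherwise the formula is unsatisfiable. For $z\in\prod_iZ_i$, let $\beta(z)$ be the fraction of pairs $\{i,j\}$ for which $z_i$ and $z_j$ agree on their common variables.

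If the formula is satisfiable, some $z$ has $\beta(z)=1$. Conversely, given $z$, discard both clauses of every adjacent pair that joins two disagreeing groups. At most $4\Delta(1-\beta(z))M$ clauses are discarded, and $z$ satisfies the others consistently. In the negative case of Gap-ETH, we thus have
$$\beta(z)\le1-\delta/(4\Delta)\qquad\text{for all }z.\tag{14}$$

**Step 2: the voters.** Set
$$(t,\lambda)=(k/2,\ 4)\quad\text{if }p<2,\qquad(t,\lambda)=(1,\ \lceil4k^{1/p}\rceil)\quad\text{if }p\ge2 .$$
There is one voter $m$ for each choice of $t$ disjoint pairs of groups $e_1,\dots,e_t$, a vector $u\in\{0,1\}^b$, and signs $\xi\in\{\pm1\}^t$. In particular $N\ge2^b$. If $i\in e_s$ and $z_i\in Z_i$, put
$$\ell_{m,i}=\lambda,\qquad\chi_m(z_i)=\xi_s(-1)^{\langle u,\,z_i|_{e_s}\rangle}.$$
Here $z_i|_{e_s}\in\{0,1\}^b$ lists, in a fixed order and padded with zeros, the values of the variables common to the two groups of $e_s$. If $i$ belongs to none of the pairs, put $\ell_{m,i}=4$ and $\chi_m(z_i)=0$.

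Let $X_i$ consist of $Z_i$ and of one further point $o_{m,i}$ for each voter. For distinct $z_i,z_i'\in Z_i$ and distinct voters $m,m'$, define
$$c_i(z_i,z_i')=2,\qquad c_i(o_{m,i},z_i)=\ell_{m,i}+\chi_m(z_i),\qquad c_i(o_{m,i},o_{m',i})=\ell_{m,i}+\ell_{m',i}-2 .$$
The triangle inequalities follow from $|\chi_m|\le1$ and $\ell_{m,i}\ge4$. For $x\in\prod_iX_i$, let
$$F^\circ(x)=\mathbb E_m\Big(\sum_{i=1}^kc_i(o_{m,i},x_i)^p\Big)^{1/p}.$$

The minimum of $F^\circ$ is attained in $\prod_iZ_i$. Indeed, suppose that $x_i=o_{m_0,i}$, and replace $x_i$ by any point of $Z_i$. The distance to voter $m_0$ increases by at most $\lambda+1$. For every other voter, the $i$-th cost decreases by at least $1$, and so does its $p$-th power. As all distances are at most $2\lambda k$, the distance to that voter decreases by at least $1/(p(2\lambda k)^{p-1})$. Since $N\ge2^b$, the replacement lowers $F^\circ$ for large $M$.

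**Step 3: the gap.** Write $(\lambda\pm1)^p=a\pm a'$, and set
$$S=2ta+(k-2t)4^p,\qquad\kappa=2a'/S,\qquad v=t\kappa^2 .$$
In both regimes, $S=\Theta(k)$ and $a'=\Theta(\lambda^{p-1})$, so that $v=\Theta(k^{-2/q})$. For $z\in\prod_iZ_i$,
$$F^\circ(z)=S^{1/p}\,\mathbb E_m(1+\kappa W_m)^{1/p},\qquad W_m=\tfrac12\sum_i\chi_m(z_i).$$

Conditionally on the pairs and on $u$, the variable $W_m$ is a sum of independent uniform signs, one for each pair whose two parities coincide. An agreeing pair always has equal parities, and a disagreeing pair has them for half of the vectors $u$. Hence
$$\mathbb E_mW_m=0,\qquad\mathbb E_mW_m^2=t\,\frac{1+\beta(z)}2,\qquad\mathbb E_mW_m^4\le3t^2 .$$
For all $s\ge-1$, we have $\big|(1+s)^{1/p}-1-\frac sp+\frac{p-1}{2p^2}s^2\big|\le C|s|^3$. Therefore
$$F^\circ(z)=S^{1/p}\Big(1-\frac{p-1}{4p^2}\,v\,(1+\beta(z))+O(v^{3/2})\Big).\tag{15}$$

When $\beta(z)=1$, the value $F^\circ(z)$ is a number $V\ge1$ that depends only on $k$ and $p$. By (14) and (15), there is $\zeta>0$, independent of $k$, such that for large $k$ we have $\min F^\circ\ge(1+3\zeta k^{-2/q})V$ in the negative case.

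**Step 4: realization by rankings.** Identify the ranks $\{1,\dots,n\}$ with the disjoint union of the $X_i$, and define a row-wise cost as follows. In row $i\le k$, use $c_i$ on $X_i$, and $+\infty$ between any other two distinct cells. In each row $i>k$, distinct cells are at cost $n^{-2}$. The permutation of voter $m$ gives rank $o_{m,i}$ to each object $i\le k$, and is completed arbitrarily.

A permutation has finite objective exactly when it sends each $i\le k$ into $X_i$, and every element of $\prod_iX_i$ extends to such a permutation. The rows $i>k$ add at most $1/n$ to each distance. By Proposition 1,
$$\min F^\circ\le F^*\le\min F^\circ+1/n .$$
For large $M$, the objective value of a $\zeta k^{-2/q}$-median thus distinguishes the two cases of Gap-ETH.

Given a small $\varepsilon$, let $k$ be the largest even integer with $\varepsilon\le\zeta k^{-2/q}$, so that $k=\Theta(\varepsilon^{-q/2})$. Both $n$ and $N$ are at most $2^b$ times a function of $k$. For large $M$, the instance therefore has size $2^{O(M/k)}$ and is built in that time, with an implied constant independent of $k$. An algorithm as in the statement, repeated a constant number of times, would then distinguish the two cases in time $2^{O(\alpha+1/k)M}$. This contradicts Gap-ETH when $\alpha$ and $\varepsilon_0$ are small enough. ∎

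### Proof of Theorem 3

We reduce from the maximum cut problem in simple graphs, which is NP-hard [GJS76]. Consider a graph on $\{1,\dots,k\}$ with edge set $E\ne\emptyset$, and let $n=2k$. For $x\in\{\pm1\}^k$, let $\sigma_x$ exchange $2i-1$ and $2i$ exactly when $x_i=-1$. For both costs,
$$d(\sigma_x,\sigma_v)^p=k-\langle x,v\rangle .$$

By [ABI86], one can construct in polynomial time a multiset $\Omega\subset\{\pm1\}^k$ on which any ten coordinates are independent and uniform. For each edge $\{i,j\}$ with $i<j$ and each $\xi\in\Omega$, include the voter $\sigma_v$, where $v$ is obtained from $\xi$ by replacing $\xi_j$ with $-\xi_i$.

Any permutation can be turned into some $\sigma_x$ without increasing its distance to any voter. To do so, keep the rank of each object that is ranked inside its own block $\{2i-1,2i\}$, and give the other objects the remaining ranks of their own blocks. An object that is moved had cost at least $1$ against every voter, and now has cost at most $1$. By Proposition 1, an $n^{-5}$-median thus yields in polynomial time a list of vectors $x$, for one of which $\sigma_x$ is an $n^{-5}$-median.

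Fix an edge $\{i,j\}$. For its voters,
$$\langle x,v\rangle=\sum_{l\ne i,j}x_l\xi_l+(x_i-x_j)\xi_i .$$
Let $g(s)=(1-s)^{1/p}$. On $[-1,1]$, it differs from its Taylor polynomial of degree $9$ at $0$ by at most $Cs^{10}$. The first ten moments of $\langle x,v\rangle/k$ are the same on $\Omega$ as on the whole cube, and the tenth is $O(k^{-5})$. Up to $O(k^{-5})$, the mean of $g(\langle x,v\rangle/k)$ over $\Omega$ is therefore
$$a_0=\mathbb E\,g(W/k)\quad\text{if }x_i=x_j,\qquad a_1=\mathbb E\,g\big((W+2\xi_0)/k\big)\quad\text{if }x_i\ne x_j,$$
where $W$ is a sum of $k-2$ independent uniform signs and $\xi_0$ is one more such sign.

The function $g''$ is bounded above by a negative constant on $[-1,1)$. Hence $a_0\le1$ and $a_0-a_1\ge k^{-2}/C$. Averaging over the edges gives
$$F(M^{\sigma_x})=k^{1/p}\Big(a_0-(a_0-a_1)\frac{\mathrm{cut}(x)}{|E|}+O(k^{-5})\Big),$$
where $\mathrm{cut}(x)$ counts the edges with $x_i\ne x_j$. One more cut edge lowers the main term in parentheses by at least $k^{-4}/C$. For large $k$, the permutation $\sigma_x$ can thus be an $n^{-5}$-median only if $x$ is a maximum cut. The largest cut in the list is then optimal. ∎

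### Proof of Corollary 2

Let $t=\lceil1/\varepsilon\rceil$, and let $\mathcal Y$ be the set of averages of $t$ input atoms, repetitions being allowed. It contains all the atoms, and $|\mathcal Y|\le|\mathcal I|^t$. We show that any probability measure $\nu$ with finite second moment can be replaced by one supported on $\mathcal Y$, at the price of a factor $1+\varepsilon$.

Put $r_m=W_2(\nu,\mu_m)$. If some $r_m$ vanishes, $\nu$ is already supported on $\mathcal Y$. Otherwise, let $(\lambda_m)$ be the probability vector proportional to $(1/r_m)$. Gluing optimal plans gives random vectors $Y\sim\nu$ and $Z_m\sim\mu_m$ with $\mathbb E\|Y-Z_m\|^2=r_m^2$. Let $\bar Z=\sum_m\lambda_mZ_m$.

Following [WX25], draw $m_1,\dots,m_t$ from $(\lambda_m)$, independently of each other and of these vectors. Let $\nu'$ be the law of $Y'=t^{-1}\sum_sZ_{m_s}$. It is supported on $\mathcal Y$, and
$$\sum_m\lambda_m\mathbb E\|Y'-Z_m\|^2=\Big(1+\frac1t\Big)\sum_m\lambda_m\mathbb E\|\bar Z-Z_m\|^2\le(1+\varepsilon)\sum_m\lambda_mr_m^2 .$$
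By the Cauchy–Schwarz inequality,
$$\sum_mW_2(\nu',\mu_m)\le\Big(\sum_mr_m\Big)^{1/2}\Big(\sum_m\frac{W_2(\nu',\mu_m)^2}{r_m}\Big)^{1/2}\le\sqrt{1+\varepsilon}\,\sum_mr_m .$$
It remains to apply Theorem 1 and Remark 3 on $\mathcal Y$, where squared distances are rational, and to rescale $\varepsilon$. The running time is $|\mathcal Y|^{O(1/\varepsilon)}|\mathcal I|^{O(1)}=|\mathcal I|^{O(1/\varepsilon^2)}$. ∎
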